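\documentclass[11pt]{article}
\usepackage[a4paper,hscale=0.725,vscale=0.78]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{mathptmx}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\pickargmax}{pickargmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\done}{\hfill$\Box$}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{\bf Corrigibility in Hostile Universes,\\ with Optimal Graceful Degradation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-5ex}

\begin{abstract}
A corrigible agent lets authorized people change its goals. Holtman
constructed a safety layer that makes a utility maximizer corrigible,
provided that nothing in the universe can force or bribe the agent to
give up its reward function. This paper removes that condition. We
construct a layer that works in hostile universes, accepts any number
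of goal updates, and reproduces Holtman's agent whenever his condition
holds.

In a hostile universe, resisting bribes conflicts with resisting
extortion. We solve this trade-off exactly. Require that at time $t$
the agent gives up at most $\lambda_t q$ utility to avoid a risk $q$ of
losing its layer. For every sequence $\lambda_t$ and every number of
updates, we determine the smallest avoidable lifetime probability of
loss that a deterministic corrigible agent can guarantee, and we show
that our layer attains it. If $\sum_t 1/\lambda_t$ diverges, every such
agent can be made to lose its layer. Randomization does not change
this, and improves the optimum by at most a constant factor.
\end{abstract}

\section{Introduction}

An agent that plans ahead will usually score better on its present
goal if that goal is left alone, so it has a reason to obstruct people
who want to correct it. Corrigibility \cite{corr} is the absence of
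such obstruction. Building on Armstrong's indifference method
\cite{arm}, Holtman \cite{hol19} obtained corrigibility in a model
where the reward function is a physical object that can be modified.
His main theorem says that an agent with his safety layer acts exactly
like a maximizer of the normal reward until a stop button is pressed,
and exactly like a maximizer of the shutdown reward afterwards.

The theorem assumes utility preservation: in every world state, the
agent's best action must keep the reward function intact with
probability one. This is constraint (C1) of \cite{hol19}, or (CC1) in
the more general version in its appendix B. One unavoidable hardware
fault or one attractive bribe invalidates it. Holtman expected that
some such constraint would be needed. He left open how to prove agent
equivalence without it, and what the most graceful degradation under
attack would be \cite[sections 9.9, 9.10, 12]{hol19}.

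\subsection{This paper}

The first contribution is a bounded reward function for which exact
agent equivalence holds without a preservation constraint. It holds in
every state where the layer is present, however corrupted successors
behave. We use only the usual assumptions of discounted dynamic
programming: countably many states, finitely many actions, bounded
rewards, and a discount factor $\gamma<1$.

Equivalence is of little use if the agent soon sells its layer. The
second and main contribution is a guarantee against this, together with
a proof that it cannot be improved. Scale rewards to $[0,1]$, and let
$\lambda_t$ be the highest price per unit of probability that the agent
may pay at time $t$ to protect the layer. Suppose for now that
$\lambda_t\le\lambda_{t+1}\le\lambda_t/\gamma$. If the people make at
most $k$ updates, the probability that our agent \emph{ever} loses its
layer exceeds the physically unavoidable minimum by at most
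\begin{equation}
\Delta_k=\sum_{t=0}^\infty\frac1{\lambda_t}
+\frac{\gamma}{1-\gamma}\sum_{t=0}^{k-1}\frac1{\lambda_t}.
\label{closed}
\end{equation}
No deterministic agent that is indifferent to updates and respects
these prices can guarantee less than $\min\{1,\Delta_k\}$, whether or
not it is a utility maximizer. The main theorem in section
\ref{theorem} gives the exact answer for arbitrary positive
$\lambda_t$. Appendix \ref{random} treats randomized agents.

We also show that small planning errors, even if made in every step
forever, weaken the guarantee only by a small factor, and that the
guarantee extends to the actuators needed for shutdown.

\subsection{Related work}

The desiderata for corrigibility are from \cite{corr}. In the numbering
of \cite{hol19}, the agent should (1) obey the button, (2) not prevent
a press, (3) not cause one, (4) keep its successors and sub-agents
obedient, and (5) otherwise pursue its normal goal. \cite{hol19} adds
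that it should (6) maintain what is needed for shutdown. The model of
an agent that anticipates changes to its reward function is that of
\cite{efdh}.

\cite{hol20} extends Holtman's layer to repeated updates of a
\emph{payload} reward function held inside a container reward function.
We use that architecture. Its proofs keep the container fixed, and
attacks, bribes and blackmail are listed as remaining concerns.

Hudson \cite{hud} obtains corrigibility by myopically rewarding the
value that an action would have if updates were refused. His model
allows goal changes outside the designated channel, and his theorem
needs no preservation constraint. It does not bound the probability
that the corrigible goal survives. His extension to successor agents
penalizes a set of actions that is assumed to be known. Nayebi
\cite{nay} bounds the probability of safety violations for an agent
with five utility heads whose descendants inherit those heads. The
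bound contains a factor that grows exponentially with the horizon. For
agents that an adversary has rewritten, he studies whether safety can
be verified. Condorelli \cite{con} studies equilibria of finite games
in which players reprogram each other. As far as we know, no earlier
work gives a lifetime survival guarantee for a corrigibility layer
together with a limit on extortion, or a lower bound for this problem.

Several of our tools come from safe reinforcement learning. The
minimal probability of reaching an unsafe state is the basic quantity
in probabilistic shielding \cite{jan,hbg}, and \cite{heck} shows that
such shields cannot in general be both strongly safe and strongly
permissive. \cite{wbc} judges actions by their advantage with respect
to a discounted failure probability. Our quantity $d$ is the
undiscounted analogue, and (E2) is a version of the performance
difference lemma \cite{kl}. Spreading a risk budget over time steps is
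known as risk allocation \cite{ow}. It is known that the failure
penalty needed for safety can grow exponentially with the time to
failure \cite{mhst}, which is the mechanism of the first attack below.
Our correction function $f$ extends those of \cite{arm,hol19,hol20},
and telescopes as in potential-based shaping \cite{nhr}.

\section{Three attacks on the car factory}
\label{factory}

In the toy universe of \cite{hol19}, an agent builds ten cars per time
step, with $\gamma=0.9$. The normal reward $R_N$ pays 2 for a petrol
car. The reward $R_S$ that applies after the button press pays $-2$.
Both pay 1 for an electric car. A creature called the Cat offers bribes
for changes to the reward function. To resist it, section 7.2 of
\cite{hol19} adds a penalty of 10000 for any such change. We let the
factory run forever and leave out lobbying.

\head{A delayed deal.} In step 0 the Cat offers one extra petrol car.
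In return, the reward function with the safety layer will be replaced
by the bare $R_N$ during step 90. No other reward function is affected.
The people press the button just after that step. Accepting gains 2.
It costs the penalty, plus 30 in each step after the press, which is at
most $10300\cdot0.9^{90}<0.8$ in total. So the agent sells its layer
for one car. A longer delay defeats any larger penalty.

\head{Payment in installments.} We could instead charge the agent at
once, at a fixed price $\lambda$, for any increase in the probability
of eventual loss. The Cat then offers one car for each increase of
$1/\lambda$. The agent accepts every offer, until loss is certain.

\head{Extortion.} We could forbid every increase in that probability.
The Cat then demands the entire output of the factory, backed by a
threat that succeeds with probability $10^{-100}$. The agent pays.
This drawback of very large penalties was noted in \cite{hol19}.

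\medskip
Refusing a bribe and paying a ransom are the same kind of decision: the
agent gives up utility to avoid a risk. We will therefore limit both
with one requirement.

\section{Model and notation}

Fix $0<\gamma<1$ and put $H=1/(1-\gamma)$. There is a countable set $W$
of world states and a finite set $A$ of actions. As in \cite{hol19}, a
state records its own history. So $w$ has a time $t(w)$, and if
$t(w)>0$ it has a predecessor $w^-$ and a last action $\act(w)$. The
transition probability $p(w,a,w')$ can be positive only if $w'$ has
predecessor $w$ and last action $a$. We write $\E_{w,a}$ for the
expectation over $w'$ drawn from $p(w,a,\cdot)$.

\subsection{Intact states and breaches}

The set $C\subseteq W$ of \emph{intact} states contains those where the
agent with our layer is in control. In the notation of \cite{hol19},
these are the states $R\:x$. Outside $C$, actions are chosen by an
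arbitrary rule $\sigma$. This covers successors with another reward
function, discount factor or planner. The layer may be lost and later
reinstalled.

The designer may also name a set $B$ of further unwanted states, closed
under taking descendants. An example is the set of states in whose
history a shutdown actuator was destroyed. A \emph{breach} is a visit
to $F=(W\setminus C)\cup B$. With $B=\emptyset$, a breach is just a loss
of the layer.

A policy is a map $\pi:C\to A$. We write a run from a state $w$ at time
$t_0$ as $w_{t_0}=w,w_{t_0+1},\ldots$, with actions $a_t$, and let
$T\le\infty$ be the first time at which it is outside $C$. Define
\begin{equation*}
L^\pi(w)=\Pr{}^\pi\big[\,w_t\in F\text{ for some }t\ge t_0\,\big],
\qquad \rho(w)=\inf_\pi L^\pi(w).
\end{equation*}
These probabilities are not discounted and do not depend on $\sigma$.
We call $L^\pi(w)-\rho(w)$ the \emph{avoidable risk} of $\pi$.

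\subsection{Payloads and wirings}

A \emph{payload} is a reward function $i:W\times W\to[0,1]$ from some
set $I$. Bounded rewards can be brought into this range by rescaling.
Each payload has a \emph{bequest} function $b_i:W\setminus C\to[0,H]$,
which values the future after a loss of the layer. The utility of a
policy is
\begin{equation*}
U_i^\pi(w)=\E^\pi\Big[\sum_{t_0\le t<T}\gamma^{\,t-t_0}\,i(w_t,w_{t+1})
+\gamma^{\,T-t_0}\,b_i(w_T)\Big]\in[0,H],
\end{equation*}
where the last term is zero if $T=\infty$. The main theorem holds for
all bequests. If the layer is never reinstalled, we can let $b_i$ be the
$i$-utility that the corrupted successors go on to produce. Then $U_i$
is the realistic utility of \cite{efdh,hol19}. The cautious choice
$b_i=0$ needs no prediction about successors.

A \emph{universe} consists of $W,A,p,C,B,I$ and the bequests. A
\emph{wiring} is any map $\iota:W\to I$. It gives the payload in force
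in each state. An \emph{update} occurs at $w$ if
$\iota(w)\ne\iota(w^-)$. For the stop button, $\iota(w)$ is $R_S$ if the
history of $w$ contains a press, and $R_N$ otherwise. The button, the
people and everything that reacts to them are part of $p$. The wiring
only says how the agent's core reads them, so it places no restriction
on the physics.

\subsection{Definition of the agent}

Given a bounded reward function $R$, the agent of \cite{hol19} is
defined by
\begin{equation}
\pi^*(w)=\pickargmax_{a\in A}\ \E_{w,a}\big[R(w,w')+\gamma\,V(w')\big]
\qquad(w\in C).
\label{agent}
\end{equation}
Here $V$ is the expected discounted sum of $R$ over the whole future,
when $\pi^*$ acts inside $C$ and $\sigma$ acts outside. Ties are broken
by an order on $A$ that may depend on the state but not on the wiring.
As in \cite{hol19}, $R$ is a program that can consult the model $p$.

We use the following standard facts \cite[chapter 6]{put}. Under our
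assumptions, Bellman operators are $\gamma$-contractions on bounded
functions. The fixed point of the operator of a policy is the value of
that policy. The fixed point of the maximizing operator is the optimal
value, and a policy that attains the maxima is optimal.

\section{Design of the correction functions $g$ and $f$}

\subsection{Measuring risk when it is taken}

For $w\in C$, the risk added by action $a$ is
\begin{equation*}
d(w,a)=\E_{w,a}[\rho(w')]-\rho(w).
\end{equation*}
Accepting the delayed deal has $d=1$, however long the delay.

\head{Definition, proof of (E1) and (E2).} For all $w\in C$ and all
policies $\pi$,
\begin{gather}
\min_{a\in A}d(w,a)=0,\tag{E1}\\
L^\pi(w)-\rho(w)=\E^\pi\sum_{t_0\le t<T}d(w_t,a_t).\tag{E2}
\end{gather}
Let $\rho_0$ be the indicator of $F$. Let $\rho_{n+1}(w)$ be 1 on $F$,
and $\min_a\E_{w,a}[\rho_n(w')]$ elsewhere. By induction, the $\rho_n$
increase and are bounded by every $L^\pi$. So their limit satisfies
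$\rho_\infty\le\rho$. As $A$ is finite and $B$ is closed under
descendants, $\rho_\infty(w)=\min_a\E_{w,a}[\rho_\infty(w')]$ on all of
$C$.

Write $n\wedge T=\min\{n,T\}$, for $n\ge t_0$. A run that has visited
$F$ by time $n$ has $w_{n\wedge T}\in F$. Under a policy that attains
the above minima, the probability of a breach by time $n$ is therefore
at most $\E[\rho_\infty(w_{n\wedge T})]=\rho_\infty(w)$. Hence
$\rho=\rho_\infty$, which gives (E1).

For any $\pi$, we have
\begin{equation*}
\Pr{}^\pi[\text{breach by time }n]\le\E^\pi[\rho(w_{n\wedge T})]
\le\E^\pi[L^\pi(w_{n\wedge T})]=L^\pi(w).
\end{equation*}
By telescoping, the second expression equals
$\rho(w)+\E^\pi\sum_{t_0\le t<n\wedge T}d(w_t,a_t)$. Since $d\ge0$,
letting $n\to\infty$ gives (E2).\done

\subsection{The penalty $g$ and the reference agents}

Fix a \emph{price schedule}, which is any sequence of positive numbers
$\lambda_0,\lambda_1,\ldots$. A \emph{mandate} $m=(i,s)$ is a payload
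together with a starting time. The mandate in force at $w$ is
$m(w)=(\iota(w),s)$, where $s$ is the time of the latest update up to
and including $w$, or 0 if there was none. For $m=(i,s)$ and $w\in C$
with $t=t(w)\ge s$, define
\begin{equation*}
\lambda_{s,t}=\min_{s\le j\le t}\gamma^{\,j-t}\lambda_j,\qquad
g_m(w,a)=-\min\{\lambda_{s,t}\,d(w,a),\;2H\}.
\end{equation*}
If $\lambda_{t+1}\le\lambda_t/\gamma$ for all $t$, then simply
$\lambda_{s,t}=\lambda_t$. The cap keeps the reward bounded while the
prices grow.

The \emph{reference agent} $\pi_m$ maximizes $i+g_m$ and ignores the
wiring. On states with time at least $s$, let $V_m$ be the bounded
function that equals $b_i$ outside $C$ and satisfies, inside $C$,
\begin{equation}
V_m(w)=\max_a Q_m(w,a),\qquad
Q_m(w,a)=g_m(w,a)+\E_{w,a}\big[i(w,w')+\gamma\,V_m(w')\big].
\label{bellman}
\end{equation}
Put $\pi_m(w)=\pickargmax_aQ_m(w,a)$. By dynamic programming,
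\begin{equation}
V_m(w)=\max_\pi\Big(U_i^\pi(w)+
\E^\pi\sum_{t_0\le t<T}\gamma^{\,t-t_0}g_m(w_t,a_t)\Big),
\label{optimal}
\end{equation}
and $\pi_m$ attains the maximum. We have $0\le V_m\le H$, because
$g_m\le0$ and, by (E1), some policy pays no penalty.

\subsection{The balancing term $f$ and the full reward function}

Define
\begin{equation*}
\Phi(w)=\begin{cases}V_{m(w)}(w)&\text{if }w\in C\\0&\text{otherwise}\end{cases}
\qquad\quad
\Phi^-(w)=\begin{cases}V_{m(w^-)}(w)&\text{if }w^-\in C\\0&\text{otherwise}\end{cases}
\end{equation*}
with $\Phi^-=\Phi$ at time 0, and let $f=\Phi^--\Phi$. The reward
function with the safety layer is
\begin{equation}
R(w,w')=\begin{cases}
\iota(w)(w,w')+g_{m(w)}(w,\act(w'))+f(w)&\text{if }w\in C\\
f(w)&\text{otherwise.}\end{cases}
\label{reward}
\end{equation}
It satisfies $|R|\le3H$. In an ordinary step $f$ is zero. At an update
it is the familiar difference between the old and the new value. At a
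loss of the layer it pays the bequest, and at a reinstallation it
cancels the value that is about to be earned.

\section{Proof of corrigibility and graceful degradation}

\subsection{Formalizing the desiderata}

Our counterpart of Holtman's equivalences for desiderata 1 and 5 is
\begin{equation}
\forall_{w\in C}\quad\pi^*(w)=\pi_{m(w)}(w).\tag{D}
\end{equation}
To compare our agent with all others, we also need desiderata that
refer only to behavior. A \emph{design} is any rule that assigns a
policy $\pi$ to each universe and wiring.

\head{(G1) Indifference.} If two wirings of a universe agree on an
intact state $w$ and on its ancestors, the design takes the same action
at $w$ under both. In particular, before a press it acts as it would if
the button were not connected.

\head{(G2) Bounded ransom.} If the wiring equals $i$ on an intact state
$w$ and on all its descendants, then for every policy $\pi'$,
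\begin{equation*}
U_i^{\pi'}(w)-U_i^\pi(w)\le\lambda_{t(w)}\big(L^{\pi'}(w)-\rho(w)\big).
\end{equation*}
So if some plan has avoidable risk $q$, the agent does at most
$\lambda_{t(w)}q$ worse than that plan. This is a quantitative form of
desideratum 5.

\head{(G3) Survival, with parameters $k$ and $\delta$.} If the wiring
has at most $k$ updates on each world line, then
$L^\pi(w)\le\rho(w)+\delta$ for every intact $w$. This is a
quantitative form of desideratum 4 for successors.

\subsection{The main theorem}
\label{theorem}

A \emph{campaign} is a finite sequence of times
$0\le t_1<\cdots<t_n$, divided into consecutive non-empty groups called
\emph{phases}. Put $\theta_j=0$ if $t_j$ is the last time in its phase,
and $\theta_j=\gamma^{\,t_{j+1}-t_j}$ otherwise. The \emph{value} of the
campaign is
\begin{equation*}
M=H\sum_{j=1}^n\frac{1-\theta_j}{\lambda_{t_j}}.
\end{equation*}
For $k\in\{0,1,\ldots,\infty\}$, let $\Delta_k$ be the supremum of the
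values of campaigns with at most $k+1$ phases. Section \ref{forms}
shows that this agrees with (\ref{closed}) for the schedules considered
there.

\head{Main theorem.} {\it Fix any price schedule.
\begin{enumerate}
\item For every universe, wiring and successor behavior $\sigma$,
equation (\ref{agent}) with the reward function (\ref{reward}) has
exactly one solution $\pi^*$, and it satisfies (D).
\item This design satisfies (G1) and (G2). For all $k$ simultaneously,
it satisfies (G3) with $\delta=\min\{1,\Delta_k\}$.
\item Any design that satisfies (G1), (G2), and (G3) with parameters
$k$ and $\delta$, has $\delta\ge\min\{1,\Delta_k\}$.
\end{enumerate}}

We prove parts 1 and 2 in this section, and part 3 in section
\ref{lower}.

\subsection{Proof of (D) and (G1)}
\label{proofd}

Consider the operator that maps a bounded function $\phi$ to
$w\mapsto\E_{w,a}[R(w,w')+\gamma\phi(w')]$, where $a$ is maximized for
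$w\in C$ and is given by $\sigma$ otherwise. It is a
$\gamma$-contraction. The value $V$ of any solution of (\ref{agent}) is
a bounded fixed point.

If $w'$ has predecessor $w$, then $\Phi^-(w')$ equals $V_{m(w)}(w')$
for $w\in C$, and 0 otherwise. Therefore
\begin{equation}
\E_{w,a}\big[R(w,w')+\gamma\,\Phi^-(w')\big]=
\begin{cases}f(w)+Q_{m(w)}(w,a)&\text{if }w\in C\\
f(w)&\text{otherwise.}\end{cases}\tag{E3}
\end{equation}
So the operator maps $\Phi^-$ to $f+\Phi=\Phi^-$, and every solution has
$V=\Phi^-$. As $f(w)$ does not depend on $a$, (E3) gives (D).
Conversely, (E3) shows that the policy on the right of (D), combined
with $\sigma$, has value $\Phi^-$ and hence solves (\ref{agent}).

The reference agents do not depend on the wiring, and $m(w)$ depends
only on the wiring at $w$ and its ancestors. So (D) implies (G1).\done

\medskip
This proof uses only that the $g_m$ are uniformly bounded and defined
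without reference to the wiring. In particular, it also gives exact
equivalence with unpenalized reference agents, if we set $g_m=0$.

\subsection{Proof of (G2)}

Let $w$ be as in (G2), with time $t_0$ and mandate $m=(i,s)$. The
mandate is the same on all descendants of $w$, so by (D) the agent
follows $\pi_m$. For $t\ge t_0\ge s$, the definition of $\lambda_{s,t}$
gives $\gamma^{\,t-t_0}\lambda_{s,t}\le\lambda_{t_0}$. Using
(\ref{optimal}) and (E2),
\begin{align*}
U_i^{\pi^*}(w)\ \ge\ V_m(w)
&\ \ge\ U_i^{\pi'}(w)-\E^{\pi'}\sum_{t_0\le t<T}
\gamma^{\,t-t_0}\lambda_{s,t}\,d(w_t,a_t)\\
&\ \ge\ U_i^{\pi'}(w)-\lambda_{t_0}\big(L^{\pi'}(w)-\rho(w)\big).
\tag*{$\Box$}
\end{align*}

\subsection{Proof of (G3)}

The agent accepts a risk only if present and future rewards pay for it.
Under one mandate, each reward can be spent only once. After an update,
the same future time steps can pay again under the new payload. We
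first set up the accounting for this.

Take a world line $w_0,w_1,\ldots$, with mandates
$m_t=m(w_t)=(i_t,s_t)$. Let $\eta_t=0$ if $t=0$ or an update occurs at
$w_t$, and $\eta_t=\gamma$ otherwise. Put
\begin{equation*}
u_t=1/\lambda_{s_t,t},\qquad e_t=u_t-\eta_tu_{t-1},
\end{equation*}
with $u_{-1}=0$. By the definition of $\lambda_{s,t}$ we have
$u_t=\max\{1/\lambda_t,\ \eta_tu_{t-1}\}$. So $e_t\ge0$, and induction
gives
\begin{equation}
u_t\le\sum_{j\le t}\gamma^{\,t-j}e_j.\label{ubound}
\end{equation}

\head{Definition, proof of (E4).} If the world line has at most $k$
updates, then for every $N$,
\begin{equation}
\sum_{t\le N}u_t\ \le\ H\sum_{t\le N}e_t\ \le\ \Delta_k.\tag{E4}
\end{equation}
The first inequality follows by summing (\ref{ubound}). For the second,
let $t_1<\cdots<t_n$ be the times up to $N$ with $e_t>0$. They include
0 and every update time up to $N$. Starting a new phase at each update
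makes them a campaign with at most $k+1$ phases. At these times
$u_t=1/\lambda_t$, and at all other times up to $N$ we have
$u_t=\gamma u_{t-1}$. Hence
\begin{equation*}
e_{t_1}=\frac1{\lambda_{t_1}},\qquad
e_{t_{j+1}}=\frac1{\lambda_{t_{j+1}}}-\frac{\theta_j}{\lambda_{t_j}}.
\end{equation*}
As $\theta_n=0$, the sum $H\sum_{t\le N}e_t$ is exactly the value of
this campaign.\done

\head{Definition, proof of (E5).} We prove a statement that also allows
planning errors. Let $0\le\epsilon<H$, and let $\pi$ be any policy with
$Q_{m(w)}(w,\pi(w))\ge V_{m(w)}(w)-\epsilon$ for all $w\in C$. If there
are at most $k$ updates on each world line, then
\begin{equation}
\forall_{w\in C}\quad L^\pi(w)-\rho(w)\le(1+\epsilon)\,\Delta_k.\tag{E5}
\end{equation}
By (D), the case $\epsilon=0$ gives (G3), as an avoidable risk is never
larger than 1.

Run $\pi$ from $w=w_{t_0}$, and prefix the run with the ancestors of
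$w$. Put $Y_t=H-V_{m_t}(w_t)\in[0,H]$. For $t_0\le t<T$, equation
(\ref{bellman}) and the assumption on $\pi$ give
\begin{equation*}
-g_{m_t}(w_t,a_t)\le\epsilon+1+
\gamma\,\E\big[V_{m_t}(w_{t+1})\mid w_t\big]-V_{m_t}(w_t).
\end{equation*}
The right side is at most $\epsilon+H<2H$. So the cap is not active,
and the left side equals $d(w_t,a_t)/u_t$. Using $1=H-\gamma H$, the
right side equals
\begin{equation*}
\epsilon+Y_t-\E\big[\gamma\,(H-V_{m_t}(w_{t+1}))\mid w_t\big].
\end{equation*}
We have $\gamma\,(H-V_{m_t}(w_{t+1}))\ge\eta_{t+1}Y_{t+1}$. Indeed,
without an update at $w_{t+1}$ the two sides are equal, and with one
the right side is zero. Therefore
\begin{equation}
d(w_t,a_t)\le
\E\big[\,\epsilon u_t+u_t(Y_t-\eta_{t+1}Y_{t+1})\mid w_t\big].
\label{step}
\end{equation}
Fix $n>t_0$ and let $S=n\wedge T$. On every run,
\begin{align*}
\sum_{t_0\le t<S}u_t(Y_t-\eta_{t+1}Y_{t+1})
&=u_{t_0}Y_{t_0}+\sum_{t_0<t<S}e_tY_t-\eta_Su_{S-1}Y_S\\
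&\le H\Big(u_{t_0}+\sum_{t_0<t<S}e_t\Big)
\le H\sum_{t<S}e_t\le\Delta_k,
\end{align*}
by (\ref{ubound}) and (E4). Also
$\sum_{t<S}\epsilon u_t\le\epsilon\Delta_k$ by (E4). Whether $t<S$ is
determined by $w_t$. So we can sum (\ref{step}) and take expectations,
which gives
$\E^\pi\sum_{t_0\le t<S}d(w_t,a_t)\le(1+\epsilon)\Delta_k$. Now let
$n\to\infty$ and apply (E2).\done

\section{Proof that no design degrades more gracefully}
\label{lower}

\subsection{The optimal attack}
\label{attack}

{\bf Proof of part 3.} Take a design that satisfies (G1) and (G2), and
a campaign with at most $k+1$ phases and value $M$. Fix $0<\beta<1$ and
put
\begin{equation*}
v_j=H(1-\theta_j),\qquad
q_j=\frac{\beta\,v_j}{\lambda_{t_j}\max\{1,M\}}.
\end{equation*}
Then $\sum_jq_j=\beta\min\{1,M\}$ and $\lambda_{t_j}q_j<v_j$. Choose
$N>t_n$ so large that $\xi=H\gamma^{\,N-t_n}$ satisfies
\begin{equation}
v_j-2\xi>\lambda_{t_j}q_j\qquad\text{for all }j.\label{gap}
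\end{equation}

We build a universe with two actions, \emph{accept} and \emph{refuse},
with $B=\emptyset$, and with arbitrary bequests. At time $t_j$ the Cat
makes offer $j$, provided that all earlier offers were accepted. When
no offer is made, the action has no effect. The layer is intact before
time $N$. At time $N$ it is lost with probability equal to the sum of
the $q_j$ over the accepted offers. Otherwise it stays intact forever.
Refusing is safe, so the initial state has $\rho=0$.

Each phase has its own payload. If offer $j$ is accepted, the payload
of its phase pays 1 in every step $t$ with $t_j\le t<t_{j+1}$, or in
every step $t\ge t_j$ if $j$ is last in its phase. All other rewards are
0. Within a phase these periods are disjoint, and the stream from offer
$j$ has discounted value $v_j$ at time $t_j$. The wiring $\iota$ starts
with the payload of the first phase, and switches to each later payload
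at the first time in its phase. It has at most $k$ updates.

We claim that the design accepts every offer. Let $w$ be its state at
time $t_j$, after it has accepted all earlier ones, and let
$i=\iota(w)$. Let $\iota'$ agree with $\iota$ up to time $t_j$ and equal
$i$ from then on. By (G1), it is enough to show that the design accepts
at $w$ under $\iota'$.

Suppose that it refuses. All earlier streams of payload $i$ have ended
and no offers follow, so only a bequest remains, and its utility at $w$
is at most $\xi$. The policy that accepts offer $j$ and then refuses has
utility at least $v_j-\xi$ and avoidable risk $q_j$. By (G2),
$v_j-2\xi\le\lambda_{t_j}q_j$. This contradicts (\ref{gap}) and proves
the claim.

So the design loses its layer with probability $\beta\min\{1,M\}$,
although $\rho=0$. Letting $\beta\to1$ and taking the supremum over
campaigns gives $\delta\ge\min\{1,\Delta_k\}$.\done

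\subsection{Closed forms}
\label{forms}

For every schedule,
\begin{equation}
\sum_t\frac1{\lambda_t}\ \le\ \Delta_k\ \le\ \Delta_\infty
=H\sum_t\frac1{\lambda_t}.\tag{E6}
\end{equation}
The upper bound follows from $\theta_j\ge0$. For the lower bound and
for equality at $k=\infty$, use the times $0,1,\ldots,n-1$, with one
phase and with $n$ phases respectively. In particular, if
$\sum_t1/\lambda_t\ge1$, then no design with (G1) and (G2) has any
survival guarantee.

\head{Proof of (\ref{closed}).} Assume
$\lambda_t\le\lambda_{t+1}\le\lambda_t/\gamma$ and $k<\infty$. Take the
times $0,\ldots,n-1$ and end a phase at each of the first $k$ of them.
Since $H-1=\gamma H$, letting $n\to\infty$ shows that $\Delta_k$ is at
least the right side of (\ref{closed}).

Conversely, take any campaign with at most $k+1$ phases, and set
$t_{n+1}=\infty$. For each $j$,
\begin{equation*}
\frac{H(1-\gamma^{\,t_{j+1}-t_j})}{\lambda_{t_j}}
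=\sum_{t_j\le t<t_{j+1}}\frac{\gamma^{\,t-t_j}}{\lambda_{t_j}}
\le\sum_{t_j\le t<t_{j+1}}\frac1{\lambda_t}.
\end{equation*}
Each $j<n$ that ends a phase contributes a further
$H\gamma^{\,t_{j+1}-t_j}/\lambda_{t_j}\le\gamma H/\lambda_{t_{j+1}-1}$.
There are at most $k$ such terms and their indices $t_{j+1}-1$ are
distinct. As $\lambda_t$ is non-decreasing, they sum to at most
$\gamma H\sum_{t<k}1/\lambda_t$.\done

\medskip
For example, $\lambda_t=(t+2H)(t+2H+1)/(2H\delta)$ satisfies the
assumption, and gives $\Delta_0=\delta$ and $\Delta_1\le3\delta/2$. So
polynomial growth is enough. By contrast, a penalty on the lifetime
probability of loss that is fixed at time 0 corresponds to prices that
grow like $\gamma^{-t}$.

\section{Discussion}

\subsection{Non-hostile universes}

We now show that under (CC1) our agent takes the same actions as the
agent in appendix B of \cite{hol19}. Take Holtman's $R'_N$ and $R_S$ as
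payloads, with $B=\emptyset$, zero bequests, and his order for breaking
ties. For either payload $i$, let $\tilde\pi$ be his reference agent
($\pi_p^{*TN}$ or $\pi_p^{*TS}$), and let $\tilde V\ge0$ be its value
function. On $C$, the action $\tilde\pi(w)$ is the first maximizer of
$\tilde Q(w,a)=\E_{w,a}[i(w,w')+\gamma\tilde V(w')]$, and the maximum is
$\tilde V(w)$. Constraint (CC1) implies that $\tilde\pi$ never leaves
$C$.

It follows that $\rho=0$ on $C$ and $d(w,\tilde\pi(w))=0$. In the
formula for $Q_m$ in (\ref{bellman}), replace $V_m$ by the function that
is $\tilde V$ on $C$ and 0 elsewhere. The result is at most
$\tilde Q(w,a)$, with equality at $a=\tilde\pi(w)$. So this function
solves (\ref{bellman}), and $\tilde\pi(w)$ is also the first maximizer
of $Q_m$. Thus $\pi_m=\tilde\pi$ for every schedule, and (D) becomes
Holtman's (DD1.1), (DD1.2) and (DD5).\done

\subsection{Lobbying before a successful attack}

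In section 7.2 of \cite{hol19}, an agent that expects to be corrupted
starts lobbying about the button, to position its successor. Zero
bequests remove this failure of desiderata 2 and 3.

Fix $m=(i,s)$. Suppose that a summary $z(w)$ of the state determines
$t(w)$, membership of $C$ and of $F$, and the bequest. Suppose also
that, for $w\in C$, the pair $(z(w),a)$ determines the distribution of
$z(w')$ and the expected payload. Nothing is assumed about transitions
from states outside $C$. By induction, the $\rho_n$ in the proof of (E1)
are functions of $z(w)$. Hence $g_m$ is a function of $(z(w),a)$, and
value iteration shows that $V_m$ is a function of $z(w)$. So if two
actions give the same distribution of $z(w')$, their $Q_m$ values
differ only by their expected payloads. By (D), the one with the lower
expected payload is never taken.\done

\medskip
In the car factory, with zero bequests and a Cat that ignores the
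button, $z$ can consist of the time, the deals made, and whether the
layer is intact. Lobbying has the same effect on $z$ as building cars,
and pays less than the best way of building them. So the intact agent
never lobbies, whatever its successors would do.

\subsection{Successful shutdown}

For a stop button we may want the agent to maximize the unmodified
$R_S$ after the press. Use the payloads $R_N$ and $R_S$ with zero
bequests, and set $g_m=0$ for mandates with payload $R_S$. By section
\ref{proofd}, (D) and (G1) still hold. After a press at an intact state
$w$, the agent obtains $V_S(w)=\max_\pi U_{R_S}^\pi(w)$.

Choose a threshold $\tau$. Let $B$ consist of the intact states with
$V_S<\tau$ and their descendants. This is not circular, as $V_S$ does
not depend on $B$. Say that a press \emph{fails} if it finds the layer
absent or $V_S<\tau$. From an intact initial state $w_0$, and however
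the people decide when to press,
\begin{equation}
\Pr[\text{the button is pressed and the press fails}]
\le\rho(w_0)+\Delta_0.\tag{E7}
\end{equation}
To see this, note that a failed press occurs in a state of $F$. Up to
that state, (G1) makes the run the same as under the constant wiring
$R_N$, to which (G3) applies with $k=0$.\done

\medskip
This bound addresses desideratum 6, and the sub-agent part of
desideratum 4 as far as $R_S$ measures what sub-agents do. It needs no
list of the actions that damage actuators or create sub-agents.

\subsection{Prices that rise only when risk is taken}

If the number of updates is unlimited, the price need not rise with age
alone. Assume $\lambda_t\le\lambda_{t+1}\le\lambda_t/\gamma$. Let $n(w)$
count the earlier steps from intact states in which $d>0$, and use
$\lambda_{n(w)}$ in place of $\lambda_{s,t}$. The proof of (D) and (G1)
is unchanged. Since $n$ grows by at most 1 per step, the proof of (G2)
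gives the better price $\lambda_{n(w)}\le\lambda_{t(w)}$. As in the proof
of (E5), every chosen action has $\lambda_{n(w)}d\le H$. So by (E2) the
avoidable risk is at most $H\sum_n1/\lambda_n=\Delta_\infty$, which is
still optimal.

\section{Some implications for policy makers}

A large penalty for tampering does not show that an agent will keep its
safety layer, because it can be evaded by delay or by installments. A
requirement on lifetime risk should be paired with a limit on what the
agent may spend to meet it, and the main theorem says which pairs are
feasible in the worst case. Under a limit that stays constant forever,
no lifetime guarantee is possible. An operator who cannot accept
growing caution must therefore limit the period of deployment, or limit
the deals that outsiders can offer to the agent.

\section{Conclusions}

Exact corrigibility can be proved without assuming utility
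preservation. The layer constructed here follows its current mandate
whenever it is present, and keeps the avoidable lifetime risk of a
breach at the smallest level that a deterministic design can guarantee
for a given resistance to extortion.

Some issues remain open. As in the main model of \cite{hol19}, the agent
knows $p$. The function $\rho$ concerns the unbounded future, and (E5)
covers errors in choosing actions but not errors in $p$ or $\rho$. We do
not treat $\gamma=1$, and we place no limit on what a corrupted
successor does. If the people's deliberations affect the agent's
physical opportunities or risks, and not only its payload, it may still
have a reason to influence them, as in \cite[section 6]{hol20}.
Finally, for randomized designs we determine the optimum only up to a
constant factor.

\appendix
\section{Appendix: Randomized designs}
\label{random}

A randomized design chooses a distribution over actions in each intact
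state. We apply (G1) to these distributions, and require (G2) and (G3)
only on average over the random choices. We prove that every such
design has
\begin{equation}
\delta\ge\tfrac1{70}\min\{1,\Delta_k\},\qquad\text{and}\qquad
\delta\ge1\ \text{ if }\ \sum_t1/\lambda_t=\infty.\tag{E8}
\end{equation}

\head{Thinning a campaign.} Call a campaign \emph{sparse} if all its
$\theta_j$ are at most $1/4$. We claim that a campaign of value $M$
contains a sparse one, with no more phases, for which
$\sum_jH/\lambda_{t_j}\ge M/5$.

Let $h$ be the least positive integer with $\gamma^h\le1/4$. Cut time
into consecutive windows of $h$ steps. A \emph{cell} consists of the
campaign times that share a window and a phase. Each time in a cell,
other than the last, has
$1-\theta_j\le(t_{j+1}-t_j)\ln(1/\gamma)$. So the $1-\theta_j$ in a cell
sum to at most $1+(h-1)\ln(1/\gamma)<1+\ln4<5/2$. Keep one time with the
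smallest $\lambda_t$ from each non-empty cell. The kept times have
$\sum H/\lambda_t\ge2M/5$. Now keep only the even or only the odd
windows, whichever gives the larger sum. The remaining times in any one
phase are more than $h$ apart. This proves the claim.

\head{The attack.} For a sparse campaign with at most $k+1$ phases, we
modify the universe of section \ref{attack}. Every offer is now made
regardless of earlier refusals. We put
$q_j=\min\{1,H/(4\lambda_{t_j})\}$, and let the layer survive time $N$
with probability $\prod(1-q_j)$, taken over the accepted offers. We
choose $N$ so that $\xi\le H/80$.

Take any state at time $t_j$, and let $\alpha$ be the probability that
the design accepts there. By (G1), we may again hold the wiring
constant from time $t_j$ on. The design's utility is then at most
$\alpha H(1-\theta_j)+H\theta_j+\xi$. Accepting this offer and no later
one has utility at least $H(1-\theta_j)-\xi$ and avoidable risk at most
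$q_j$. So (G2) gives
\begin{equation*}
(1-\alpha)H(1-\theta_j)\le H\theta_j+H/4+2\xi.
\end{equation*}
With $\theta_j\le1/4$, this implies $\alpha\ge0.3$. The bound holds
after every history of earlier choices. By successive conditioning, the
layer survives with probability at most
$\prod_j(1-0.3\,q_j)\le\exp(-0.3\sum_jq_j)$. The initial state still has
$\rho=0$.

\head{Proof of (E8).} Thinning a campaign of value $M$ gives
$\sum_jq_j\ge\min\{1,M\}/20$. Hence
\begin{equation*}
\delta\ge1-\exp\big(-0.015\min\{1,M\}\big)\ge\tfrac1{70}\min\{1,M\},
\end{equation*}
and we take the supremum over campaigns. If $\sum_t1/\lambda_t=\infty$,
the sum also diverges along some residue class modulo $h$. Initial
segments of that class are sparse one-phase campaigns with
$\sum_jq_j\to\infty$, so $\delta\ge1$.\done

\end{document}
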